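# Continuity of the Independent Natural Extension

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the independent natural extension of coherent lower previsions on finite sets depends continuously on its marginals. It does not: it can jump for two four-valued variables, even when every value has positive lower probability. We determine all its points of continuity, for any finite number of variables and arbitrary coherent marginals. They are the marginals for which it dominates an explicit family of strong products. We also show that it equals the strong product exactly when at most one marginal credal set fails to be a simplex, and at most one fails to be determined by precise assessments. Finally, among the rules for forming independent products that are continuous and unaffected by adding impossible values, the strong product is the least-committal one, and the only factorising one.

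**Key words:** Epistemic independence, independent natural extension, strong product, continuity, factorisation.

## 1 Motivation

There are two standard ways of combining marginal lower previsions into an independent joint. The *strong product* is a lower envelope of ordinary products. The *independent natural extension* is the least-committal joint under which the variables are irrelevant to one another. De Cooman, Miranda and Zaffalon [5,6] showed how much the two have in common: both are monotone in the marginals, both marginalise, both are associative, and both are strongly factorising.

Continuity is missing from this list. Marginals are elicited or estimated with finite accuracy, so we would like a small error in them to cause a small error in the joint. The strong product clearly has this property. Does the independent natural extension have it too, and if not, where does it fail? We have not found this question in the literature. We answer it for finite-valued variables.

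After fixing notation in Sec. 2, we show in Sec. 3 that the independent natural extension can jump, and that it can only jump towards the strong product. This leads us to ask in Sec. 4 when the two products coincide. Walley [10, Sec. 9.3.4] showed that they may differ, and they are known to agree for two variables when one marginal is linear or vacuous [5, Props. 12 and 13]. We give a necessary and sufficient condition.

Sec. 5 contains the main result, a characterisation of the points of continuity. We deduce, for instance, that continuity holds at all marginals that give every value a positive upper probability if and only if at most one variable has more than three values. In Sec. 6 we add continuity to the requirements on an independent product, together with invariance under adding impossible values. The least-committal model is then the strong product.

Some of the ingredients come from other fields. Solution sets of linear inequalities are known to be unstable in the absence of a regularity condition [9]. Here the marginal credal sets themselves converge, and the instability arises only from combining them. For marginals determined by precise assessments, the two products correspond to the minimal and maximal tensor products of cones. That these differ unless one cone is simplicial was proved by Aubrun, Lami, Palazuelos and Plávala [1], following Namioka and Phelps [7]. Their theorem already gives that special case of our Thm. 1, but we need a sharper statement (Lemma 4), which we prove directly. Our examples use the Popescu–Rohrlich box [8] and its finite-field version [2].

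We assume familiarity with coherent lower previsions [10]. For a comparison of independence notions, see [3].

## 2 Set-up and Basic Notation

We consider variables $X_n$ with values in finite sets $\mathscr X_n$, where $n$ ranges over a finite set $N$. For $I\subseteq N$, we write $\mathscr X_I$ for the Cartesian product of the $\mathscr X_n$, $n\in I$. For real vectors on a finite set, $\langle p,f\rangle:=\sum_x p(x)f(x)$, and $\delta_x$ is the unit vector at $x$.

We regard the credal set $\mathscr M$ of a coherent lower prevision $\underline P$ on $\mathscr L(\mathscr X)$ as a set of mass functions. Let $C$ be the convex cone it generates, let $V$ be its linear span, and let
$$\widehat C:=\{v\in V\colon v\ge0\}\supseteq C .$$
Subscripts and superscripts on $\underline P$ carry over to these objects.

**Definition 1.** A state $x$ is *null* if $\overline P(\{x\})=0$. We let $Z$ be the set of null states, $\nu:=|Z|$ and $\kappa:=|\mathscr X|-\nu-\dim V$. We call $\underline P$, and also $C$,

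(i) *simplicial* if $\mathscr M$ is a simplex, so its extreme points are linearly independent;

(ii) *flat* if $C=\widehat C$;

(iii) *full* if $V=\mathbb R^{\mathscr X}$, or equivalently $\kappa=\nu=0$.

Thus $\kappa$ counts the linearly independent precise constraints that $\underline P$ imposes on the non-null states. A flat lower prevision is the natural extension of finitely many precise assessments. Linear previsions, and lower previsions that are vacuous relative to a subset, are both simplicial and flat. A relative interior point of $\mathscr M$ is positive on all non-null states.

Now consider marginals $\underline P_n$, $n\in N$, with independent natural extension $\underline E_N=\otimes_{n\in N}\underline P_n$ and strong product $\underline S_N=\times_{n\in N}\underline P_n$. An *$n$-line* of a real array $p$ on $\mathscr X_I$ is a vector $p(\cdot,x_{I\setminus\{n\}})$ on $\mathscr X_n$. Let
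$$K_I:=\{p\in\mathbb R^{\mathscr X_I}\colon\text{for all }n\in I\text{, every $n$-line of $p$ belongs to }C_n\}.$$
The formula in [5, Thm. 3] exhibits $\underline E_N$ as the natural extension of the assessments that the gambles $h-\underline P_n(h(\cdot,X_{N\setminus\{n\}}))$ have non-negative lower prevision. A mass function satisfies these assessments exactly when its $n$-lines lie in $C_n$ for every $n$. So the credal set of $\underline E_N$ consists of the mass functions in $K_N$ (see also [4, Sec. 4]). The credal set of $\underline S_N$ consists of the mass functions that are finite sums of products $\times_n q_n$ with $q_n\in C_n$.

For cones $C$ on $\mathscr X$ and $D$ on $\mathscr Y$, we accordingly use the following notation.

- $C\otimes D$ is the set of arrays whose *columns* $p(\cdot,y)$ lie in $C$ and whose *rows* $p(x,\cdot)$ lie in $D$.
- $C\times D$ is the set of finite sums of arrays $(q\times r)(x,y):=q(x)r(y)$ with $q\in C$ and $r\in D$.

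Then $C\times D\subseteq C\otimes D$, and $K_N=C_n\otimes K_{N\setminus\{n\}}$ for every $n$.

We use three further results from [5]. The joint $\underline E_N$ is the smallest many-to-one independent product of the marginals (Thm. 2). The joint $\underline S_N$ is a factorising many-to-one independent product (Props. 5 and 10). Their $\mathscr X_I$-marginals are $\underline E_I$ and $\underline S_I$ (Thm. 4 and Prop. 4).

Given linear maps $B_n$ on $\mathbb R^{\mathscr X_n}$, we let $B_I$ be the map that applies $B_n$ to all $n$-lines, for each $n\in I$ in turn. The order does not matter.

**Lemma 1.** *For each $n$, let $B_n$ be a non-negative matrix that maps a convex cone $\Gamma_n$ into a convex cone $\Gamma'_n$. If the $n$-lines of $p$ lie in $\Gamma_n$ for every $n$, then the $n$-lines of $B_Np$ lie in $\Gamma'_n$ for every $n$.*

*Proof.* Each $n$-line of $B_Np$ is a non-negative combination of images under $B_n$ of $n$-lines of $p$. ∎

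**Lemma 2.** *If $C$ is simplicial, then $C\otimes D\subseteq C\times\widehat D$. If $C$ is also flat, then $C\otimes D=C\times D$.*

*Proof.* Let $b_i$ be the extreme points of $\mathscr M$. Any $p\in C\otimes D$ is uniquely of the form $\sum_ib_i\times d_i$, with $d_i\ge0$. We obtain $d_i$ by applying the $i$-th coordinate functional of the basis $(b_i)$ to the columns of $p$. So $d_i$ is a linear combination of rows, and $d_i\in\widehat D$.

If $C$ is flat, this functional is non-negative on $\{v\in V\colon v\geq0\}$. By Farkas' lemma it is a non-negative combination of evaluations $v\mapsto v(x)$. Then $d_i$ is a non-negative combination of rows, and $d_i\in D$. ∎

## 3 Perturbing the Marginals

### 3.1 Basic Definitions

We write $\underline P^k\to\underline P$ if $\underline P^k(f)\to\underline P(f)$ for every gamble $f$. On a finite set, this is equivalent to convergence of the credal sets in the Hausdorff metric.

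**Definition 2 (Continuity).** The independent natural extension is *continuous at* $(\underline P_n)_{n\in N}$ if $\underline E_N^k\to\underline E_N$ whenever $\underline P_n^k\to\underline P_n$ for all $n$. Here the $\underline P^k_n$ are coherent lower previsions on the same sets $\mathscr X_n$. It is *continuous in the $n$-th marginal* if this holds whenever only the $n$-th marginal varies.

By marginalisation, both properties pass from $N$ to its subsets.

**Proposition 1.** *Let $\underline P_n^k\to\underline P_n$ for all $n$. Then $\underline S^k_N\to\underline S_N$, and for every gamble $f$,*
$$\underline E_N(f)\le\liminf_k\underline E^k_N(f)\le\limsup_k\underline E^k_N(f)\le\underline S_N(f).$$
*Moreover, $\underline E^k_N\to\underline E_N$ if and only if every $p\in K_N$ is the limit of some sequence $p^k\in K^k_N$.*

*Proof.* The sets of product mass functions converge, and so do their convex hulls. This gives the first claim, and with $\underline E_N^k\le\underline S_N^k$ it gives the last inequality.

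A limit of vectors in $C^k_n$ lies in $C_n$, so every cluster point of a sequence $p^k\in K^k_N$ lies in $K_N$. This gives the first inequality. It is also one half of Hausdorff convergence, and the stated condition is the other half. ∎

For a given sequence of marginals, the set of limits of sequences $p^k\in K_N^k$ is closed. It therefore suffices to find such limits arbitrarily close to each $p\in K_N$.

### 3.2 A Jump with Four States

*Example 1.* Let $\mathscr X_1=\mathscr X_2=\{0,1\}^2$, with states $(i,a)$ and $(j,b)$ respectively. Let both marginals have the credal set $\mathscr M$ of all mass functions whose first component is uniform. This set is flat, and it is a square. Consider the event
$$L:=\{a+b\neq ij \pmod 2\}.$$
The uniform distribution $p$ on the complement of $L$ has its rows and columns in $C$. Hence $\underline E_{\{1,2\}}(L)=0$.

Now fix $0<t<1/2$, and change only the first marginal. Its new credal set $\mathscr M^t$ has the extreme points
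$$\Big(\tfrac12+(-1)^{a_0+a_1}t\Big)\delta_{(0,a_0)}+\Big(\tfrac12-(-1)^{a_0+a_1}t\Big)\delta_{(1,a_1)},\qquad a_0,a_1\in\{0,1\}.$$
Their determinant is $\pm[(\frac12+t)^4-(\frac12-t)^4]\ne0$, so $\mathscr M^t$ is a simplex. By Lemma 2, the independent natural extension now equals the strong product.

The four equations $a_i+b_j=ij$ have no common solution modulo 2. So every product of extreme points gives $L$ a probability of at least $(\frac12-t)/2$, and
$$\underline E^t_{\{1,2\}}(L)\ge\tfrac14-\tfrac t2,\qquad\text{although }\mathscr M^t\to\mathscr M\text{ as }t\to0 .$$

Zero probabilities are not the cause. Apply $q\mapsto(1-\eta)q+\eta u$ to all these credal sets, where $u$ is uniform and $0<\eta<1/4$. Every state now has positive lower probability. The perturbed set is still a simplex, and $\widehat C$ is unchanged for the second marginal. Since $u\times q$ gives $L$ probability $1/2$, Lemma 2 yields the same bound $\frac14-\frac t2$. For $t=0$, Lemma 1 applied to $p$ shows that the lower probability of $L$ is at most $[1-(1-\eta)^2]/2\le\eta$. ◊

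## 4 When the Two Products Coincide

By Prop. 1, there is no room for a jump when $\underline E_N=\underline S_N$. We now identify the two obstacles to this equality. In both cases we show that a *single* constraint on the second variable reveals the difference, which is what we need in Sec. 5. For a gamble $\psi$ on $\mathscr Y$, let
$$H_\psi:=\{r\in\mathbb R^{\mathscr Y}\colon r\ge0\text{ and }\langle r,\psi\rangle\ge0\}.$$

**Lemma 3.** *If neither $C$ nor $D$ is flat, there is a gamble $\psi$ with $D\subseteq H_\psi$ and $C\otimes D\not\subseteq C\times H_\psi$.*

*Proof.* Take $c$ in the relative interior of $C$. The segment from $c$ to a point of $\widehat C\setminus C$ leaves $C$ at a relative boundary point $q$, which is positive on all non-null states. There is a supporting gamble $\phi$ whose pairing with $C$ is non-negative, with $\langle q,\phi\rangle=0<\langle c,\phi\rangle$. Choose $d$, $r$ and $\psi$ for $D$ in the same way.

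For $\varepsilon>0$ so small that $q\ge\varepsilon c$ and $r\ge\varepsilon d$, let
$$p:=c\times r+q\times d-\varepsilon\,c\times d .$$
Its columns $[r(y)-\varepsilon d(y)]c+d(y)q$ lie in $C$, and by symmetry its rows lie in $D$. But $\langle p,\phi\psi\rangle=-\varepsilon\langle c,\phi\rangle\langle d,\psi\rangle<0$, whereas $\phi\psi$ has a non-negative pairing with all of $C\times H_\psi$. ∎

**Lemma 4.** *If neither $C$ nor $D$ is simplicial, and $D$ is flat, there is a gamble $w$ orthogonal to $D$ with $C\otimes D\not\subseteq C\times H_w$.*

*Proof.* *Three vectors in $C$.* The extreme points of the first credal set are linearly dependent. So there is a relation $\sum_i\lambda_ib_i=\sum_j\mu_jb'_j$ between distinct extreme points, with positive coefficients. Say that $s\in C$ *contains* $b'_1$ if $s-tb'_1\in C$ for some $t>0$. The whole left-hand side contains $b'_1$, but by extremality no single term does.

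Take the first partial sum of the left-hand side that contains $b_1'$. Let $u'$ be its last term and $u$ the sum of the earlier terms. For a suitable positive multiple $v$ of $b'_1$,
$$u+u'-v\in C,\qquad u-tv\notin C\ \text{ and }\ u'-tv\notin C\quad\text{for all }t>0.\tag{1}$$

*An edge of $D$.* The second credal set is a polytope, and each facet is the set of its elements that vanish at some state. Every vertex is missed by some facet. If each facet missed only one vertex, the vertices would be linearly independent. So some facet $G$, defined by a state $y_0$, misses at least two vertices.

There is then an edge with endpoints $\alpha,\beta$ such that $\alpha(y_0)>0$ and $\beta(y_0)>0$. Indeed, if all vertices outside $G$ maximise $d\mapsto d(y_0)$, the maximising face contains an edge. Otherwise some vertex outside $G$ has a neighbour with a larger value.

Let $Y_0$ be the set of states where both $\alpha$ and $\beta$ vanish, and $Y_1$ the set where exactly one does. Since $D$ is flat and $\alpha,\beta$ are distinct extreme points, neither support contains the other.

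*The gamble $w$.* Suppose $d\in\operatorname{span}D$ is zero on $Y_0$ and non-negative on $Y_1$. By flatness, $\alpha+\beta\pm\varepsilon d\in D$ for small $\varepsilon$. Since an edge is a face, $d$ is a linear combination of $\alpha$ and $\beta$. Evaluating on $Y_1$ shows that both coefficients are non-negative, so $d(y_0)\ge0$.

By Farkas' lemma, there is therefore a $w$ orthogonal to $D$ with
$$w(y_0)=-1,\qquad w\ge0\text{ on }Y_1,\qquad w=0\text{ outside }Y_0\cup Y_1\cup\{y_0\}.\tag{2}$$

*The array $p$.* Take $d_0$ in the relative interior of $G$. If $d_0(y)=0$ for a non-null state $y$, then evaluation at $y$ vanishes on $G$. It is then a positive multiple of evaluation at $y_0$ on $\operatorname{span}D$, so $y\notin Y_0\cup Y_1$. Hence, for small $\varepsilon>0$, the vector $\gamma:=\varepsilon\alpha-d_0$ satisfies $\gamma\le0$ on $Y_0\cup Y_1$ and $\gamma(y_0)>0$.

Choose $\ell>0$ with $\ell\alpha\ge\gamma$ and $\ell\beta\ge\gamma$, and let
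$$p:=\ell\,u\times\alpha+\ell\,u'\times\beta-v\times\gamma .$$
A column with $\gamma(y)\le0$ clearly lies in $C$. A column with $\gamma(y)>0$ equals
$$\gamma(y)(u+u'-v)+[\ell\alpha(y)-\gamma(y)]u+[\ell\beta(y)-\gamma(y)]u',$$
and lies in $C$ by Eq. (1). The rows are non-negative and lie in $\operatorname{span}D$, so they lie in $D$. Thus $p\in C\otimes D$.

*The contradiction.* Suppose $p=\sum_lq_l\times r_l$ with $q_l\in C$ and $r_l\in H_w$. Collect the terms with $q_l$ on the ray of $v$ into a single term $v\times h$, with $h\in H_w$. The columns of $p-v\times h$ lie in $C$. We examine $\gamma+h$.

- For $y\in Y_0$, the column of $p$ is $-\gamma(y)v$. By extremality only the collected terms contribute to it, so $(\gamma+h)(y)=0$.
- For $y\in Y_1$, the column of $p-v\times h$ is a positive multiple of $u$ or of $u'$, minus $(\gamma+h)(y)v$. By Eq. (1), $(\gamma+h)(y)\le0$.
- At $y_0$ we have $(\gamma+h)(y_0)\geq\gamma(y_0)>0$.

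By Eq. (2), $\langle\gamma+h,w\rangle<0$. This contradicts $\langle\gamma,w\rangle=0$ and $\langle h,w\rangle\ge0$. ∎

**Theorem 1 (Coincidence).** *For arbitrary coherent marginals, $\underline E_N=\underline S_N$ if and only if at most one marginal is not simplicial and at most one marginal is not flat.*

*Proof.* If $\underline E_N=\underline S_N$, the two products agree for every pair of marginals. By Lemma 3, one member of each pair is flat. By Lemma 4, one member of each pair is then simplicial.

Conversely, Lemma 2 allows us to split off, one at a time, the marginals that are both simplicial and flat. At most two marginals remain. If two remain, one is simplicial and the other flat, and Lemma 2 applies again. ∎

## 5 Points of Continuity

### 5.1 The Criterion

In Example 1, the first marginal has one unused dimension, and the second imposes one precise constraint. The perturbation plays these against each other. In general, each dimension counted by $\kappa_n$ can be played against one precise assessment on the other variables, and each null state against one lower assessment.

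**Definition 3 (Test model).** A *test model for $n$* is a coherent lower prevision $\underline R$ on $\mathscr L(\mathscr X_{N\setminus\{n\}})$ whose credal set consists of all mass functions $r$ with
$$\langle r,w_i\rangle=0\quad(1\le i\le\kappa_n),\qquad\langle r,\psi_j\rangle\ge0\quad(j\in Z_n),$$
where the $w_i$ and $\psi_j$ are gambles that satisfy $\underline E_{N\setminus\{n\}}(w_i)=\overline E_{N\setminus\{n\}}(w_i)=0$ and $\underline E_{N\setminus\{n\}}(\psi_j)\ge0$.

Zero gambles are allowed, so a test model may use fewer constraints.

**Theorem 2 (Continuity).** *For arbitrary coherent marginals $\underline P_n$, $n\in N$, with $|N|\geq2$, the following statements are equivalent:*

(i) *the independent natural extension is continuous at $(\underline P_n)_{n\in N}$;*

(ii) *it is continuous there in each marginal separately;*

(iii) *$\underline E_N\ge\underline P_n\times\underline R$ for every $n\in N$ and every test model $\underline R$ for $n$.*

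Clearly (i) implies (ii). We prove the other implications in Secs. 5.2 and 5.3. When one index $n$ is fixed, we drop it from the notation, and write $\mathscr Y:=\mathscr X_{N\setminus\{n\}}$ and $D:=K_{N\setminus\{n\}}$.

We also fix a relative interior point $c$ of $\mathscr M$ and a decomposition
$$\mathbb R^{\mathscr X}=V\oplus V'\oplus\mathbb R^Z .$$
Here $V'$ has a basis $e_1,\dots,e_\kappa$ of vectors that vanish on $Z$. By subtracting multiples of $c$, we arrange that each $e_i$ sums to zero. We denote the projection onto $V$ by $\pi$.

### 5.2 Creating a Jump

The next result shows that (ii) implies (iii).

**Proposition 2.** *Let $\underline R$ be a test model for $n$, let $f$ be a gamble on $\mathscr X_N$, and let $\mu<(\underline P_n\times\underline R)(f)$. Then there are coherent $\underline P_n^\theta\to\underline P_n$, as $\theta\to0$, such that, with the other marginals unchanged, $\liminf_{\theta\to0}\underline E^\theta_N(f)\ge\mu$.*

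*Proof.* By subtracting a constant from $f$, we may assume that $\mu=0$. For $q\in\mathscr M$, let $f_q(y):=\sum_xq(x)f(x,y)$. Then $\underline R(f_q)>0$. By linear programming duality, there are real $s_i$ and non-negative $t_j$ such that
$$f_q\ge\sum_is_iw_i+\sum_jt_j\psi_j,\tag{3}$$
with strict inequality at every $y$. The same coefficients work in a neighbourhood of $q$. By compactness, we can bound them in absolute value by one number $\ell$.

Let $\Gamma$ be the set of all $(q,s,t)\in\mathscr M\times[-\ell,\ell]^\kappa\times[0,\ell]^Z$ that satisfy Eq. (3). It is compact and convex, and it projects onto $\mathscr M$. For sufficiently small $\rho>0$, the vector
$$g(s,t):=c+\rho\sum_is_ie_i+\rho\sum_{j\in Z}t_j(\delta_j-c)$$
is a mass function for all these $s$ and $t$. For $0<\theta<1$, define
$$\mathscr M^\theta:=\{(1-\theta)q+\theta g(s,t)\colon(q,s,t)\in\Gamma\}.$$
This is a credal set, and it converges to $\mathscr M$ as $\theta\to0$.

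Let $p$ be a mass function in $C^\theta\otimes D$, with $\mathscr Y$-marginal $m$. Its columns have the form
$$p(\cdot,y)=m(y)\big[(1-\theta)q_y+\theta g(s(y),t(y))\big],\qquad(q_y,s(y),t(y))\in\Gamma .$$
The vector $\theta\rho\,ms_i$ on $\mathscr Y$ lists the $e_i$-coordinates of the columns. It is therefore a linear combination of rows, and $\langle ms_i,w_i\rangle=0$. The vector $\theta\rho\,mt_j$ is the row at the null state $j$. It lies in $D$, so $\langle mt_j,\psi_j\rangle\ge0$.

Eq. (3) now gives $\sum_ym(y)f_{q_y}(y)\ge0$, and therefore $\langle p,f\rangle\ge-\theta\max|f|$. ∎

*Example 2.* Jumps can be almost as large as possible. In Example 1, replace $\{0,1\}$ by a field with $m$ elements, and let $L:=\{a+b\ne ij\}$. As before, $\underline E_{\{1,2\}}(L)=0$. Here $\kappa_1=m-1$, so $\underline P_2$ is itself a test model for the first index.

A product of extreme points is given by two maps $i\mapsto a_i$ and $j\mapsto b_j$. Let $d_j$ be the number of $i$ with $a_i+b_j=ij$. Two distinct values of $i$ satisfy this equation for at most one common $j$, so $\sum_jd_j(d_j-1)\le m(m-1)$. By convexity, the average of the $d_j$ is at most $1+\sqrt m$. Hence
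$$\underline S_{\{1,2\}}(L)\ge1-\frac{1+\sqrt m}{m}.$$
By Prop. 2, arbitrarily small changes in one marginal raise the lower probability of $L$ from zero to any level below this bound. ◊

**Corollary 1.** *The independent natural extension is discontinuous in the $n$-th marginal if, for some $m\ne n$, either*

(a) *$\underline P_n$ has a null state, and neither $\underline P_n$ nor $\underline P_m$ is flat; or*

(b) *$\underline P_n$ is neither full nor simplicial, and $\underline P_m$ is flat but not simplicial.*

*Proof.* By marginalisation, we may take $N=\{n,m\}$. In case (a), the cone $H_\psi$ of Lemma 3 is the cone of a test model. In case (b) we have $\kappa_n\ge1$ or $\nu_n\ge1$. So the gamble $w$ of Lemma 4, used as a precise or as a lower assessment, defines a test model whose cone lies in $H_w$. In both cases $\underline E_N\not\ge\underline P_n\times\underline R$, and Prop. 2 applies. ∎

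### 5.3 Excluding a Jump

For $\eta>0$, let $Tq:=q+\eta\langle q,1\rangle c$. This is a non-negative matrix that maps $C$ into itself, and it tends to the identity as $\eta\to0$.

Let $\mathscr N^k$ be compact convex subsets of $\mathbb R^{\mathscr X}$ that converge to $\mathscr M$. Then
$$T(C)\subseteq\pi(\operatorname{cone}\mathscr N^k)\quad\text{for all large }k.\tag{4}$$
Indeed, otherwise separation gives, along a subsequence, points $q_k\in\mathscr M$ and unit functionals $\phi_k$ on $V$ that are non-negative on $\pi(\mathscr N^k)$ and satisfy $\phi_k(q_k+\eta c)\le0$. A cluster point $\phi$ is non-zero and non-negative on $\mathscr M$, and satisfies $\phi(c)\le0$. This is impossible, because $c$ is interior to $C$ in $V$.

**Lemma 5.** *Suppose that Thm. 2(iii) holds for the index $n$, and that the elements of the sets $\mathscr N^k$ are non-negative on $Z$. Then for every $p\in K_N$ there are arrays $s^k\to0$ such that, for large $k$,*

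(a) *the columns $Tp(\cdot,y)+s^k(\cdot,y)$ lie in $\operatorname{cone}\mathscr N^k$;*

(b) *the row $s^k(x,\cdot)$ lies in $\operatorname{span}D$ for $x\notin Z$, and in $D$ for $x\in Z$.*

*Proof.* Fix a large $k$. For $q\in C$, let
$$\Lambda(q):=\{\sigma\in V'\oplus\mathbb R^Z\colon Tq+\sigma\in\operatorname{cone}\mathscr N^k\}.$$
This set is closed and convex, and it is non-empty by Eq. (4). Since $\mathscr N^k\to\mathscr M\subseteq V$, its elements satisfy $\|\sigma\|\le\varepsilon_k\|Tq\|$, where $\varepsilon_k\to0$ does not depend on $q$. They are also non-negative on $Z$.

Let $\mathscr S$ be the compact convex set of all arrays $s$ with $s(\cdot,y)\in\Lambda(p(\cdot,y))$ for every $y$. Its elements satisfy (a), and are uniformly small as $k\to\infty$. Write such an array as $\sum_ie_i\times s_i+\sum_{j\in Z}\delta_j\times t_j$. It suffices to find one with all $s_i\in\operatorname{span}D$ and all $t_j\in D$.

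Suppose there is none. We can then strictly separate $\mathscr S$ from the closed convex cone defined by these conditions. This gives gambles $w_i$ orthogonal to $D$ and gambles $\psi_j$ with $D\subseteq H_{\psi_j}$, such that
$$\sum_i\langle s_i,w_i\rangle+\sum_j\langle t_j,\psi_j\rangle<0\quad\text{throughout }\mathscr S.\tag{5}$$
These gambles define a test model. By assumption, $p=\sum_lq_l\times r_l$, with $q_l\in C$ and $r_l$ in the cone of that test model.

Choose $\sigma_l\in\Lambda(q_l)$. Since the $r_l$ are non-negative, $\sum_l\sigma_l\times r_l$ belongs to $\mathscr S$. Its $s_i$ are linear combinations of the $r_l$, and its $t_j$ are non-negative combinations of them. So for this array the sum in Eq. (5) is non-negative, a contradiction. ∎

*Proof that* (iii) *implies* (ii). Let only the $n$-th marginal vary, and let $p\in K_N$. Take $d$ in the relative interior of $D$, and apply Lemma 5 to $p':=p+\eta\,c\times d$ and $\mathscr N^k:=\mathscr M^k$.

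The rows of $Tp'$ at non-null states lie in the relative interior of $D$, and its other rows are zero. By (a) and (b), $Tp'+s^k\in K_N^k$ for large $k$. These arrays converge to $Tp'$, which tends to $p$ as $\eta\to0$. Now use Prop. 1. ∎

*Proof that* (ii) *implies* (i). We use induction on $|N|$, the claim being trivial for one variable. Let $\underline P_n^k\to\underline P_n$ for all $n$, and let $p\in K_N$. By Prop. 2, statement (iii) is available.

We first make a construction for each $n$ without null states. Choose a basis of $V_n$ inside $\mathscr M_n$, using the extreme points if $\underline P_n$ is simplicial. Let $c_n$ be its barycentre, and define $T_n$ using $c_n$. For each basis vector $b$, choose $b^k\in\mathscr M_n^k$ with $b^k\to b$. Let $A_n^k$ be the linear map that sends each $b$ to $b^k$ and fixes $V'_n$. It tends to the identity, so for large $k$ we can define
$$\mathscr N_n^k:=(A_n^k)^{-1}\mathscr M_n^k,\qquad B_n^k:=A_n^kT_n .$$
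The sets $\mathscr N_n^k$ converge to $\mathscr M_n$, and they contain the basis and $c_n$. The matrices $B_n^k$ converge to $T_n$, all of whose entries are positive. Hence, for large $k$,
$$B_n^k\text{ is non-negative and maps }\operatorname{cone}\mathscr N_n^k\text{ into }C_n^k.\tag{6}$$

*Case 1: no marginal has a null state.* By Lemma 1, $T_{N\setminus\{n\}}p\in K_N$ for each $n$. Apply Lemma 5 to this array and the sets $\mathscr N_n^k$. We obtain $s_n^k\to0$ such that the $n$-lines of $T_Np+s_n^k$ lie in $\operatorname{cone}\mathscr N_n^k$. By (b), the $m$-lines of $s_n^k$ lie in $V_m$ for all $m\ne n$. Let
$$q^k:=T_Np+\sum_{m\in N}s_m^k+\eta\,(\times_{m\in N}c_m).$$

Fix $n$. Each $n$-line of $\sum_{m\ne n}s_m^k+\eta(\times_mc_m)$ lies in $V_n$ and converges to a positive multiple of $c_n$. For large $k$ it therefore lies in the cone generated by the basis, and so in $\operatorname{cone}\mathscr N_n^k$. It follows that all $n$-lines of $q^k$ lie in $\operatorname{cone}\mathscr N_n^k$.

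By Eq. (6) and Lemma 1, $B_N^kq^k\in K_N^k$. The limit of these arrays is $T_N(T_Np+\eta(\times_mc_m))$, which tends to $p$ as $\eta\to0$.

*Case 2: some $\underline P_n$ is simplicial and flat.* By Lemma 2, $p=\sum_ib_i\times d_i$ with $b_i\in C_n$ and $d_i\in K_{N\setminus\{n\}}$. Statement (ii) passes to $N\setminus\{n\}$, so by induction there are $d_i^k\in K^k_{N\setminus\{n\}}$ converging to $d_i$. Choose $b_i^k\in C_n^k$ converging to $b_i$. Then $\sum_ib_i^k\times d_i^k$ lies in $K_N^k$ and converges to $p$.

From now on, no marginal is both simplicial and flat. In particular no flat marginal is full, since a marginal that is flat and full is vacuous.

*Case 3: some $\underline P_o$ has a null state and is not flat.* By Cor. 1(a), all other marginals are flat, and hence neither simplicial nor full. By Cor. 1(b), there is only one of them, and $\underline P_o$ is simplicial. So $\underline E_N=\underline S_N$ by Thm. 1, and continuity follows from Prop. 1.

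*Case 4: some $\underline P_o$ has a null state, and every marginal with a null state is flat.* Then $\underline P_o$ is flat but not simplicial. By Cor. 1(b), every other $\underline P_m$ is full or simplicial. It has no null state, since it would otherwise be both simplicial and flat.

For each $m\ne o$ and large $k$, there is a non-negative matrix that maps $C_m$ into $C_m^k$, and these matrices converge to $T_m$. In the full case we take $T_m$ itself, by Eq. (4). In the simplicial case we take $B_m^k$, by Eq. (6).

By (ii), $p$ is a limit of arrays whose $o$-lines lie in $C_o^k$ and whose $m$-lines lie in $C_m$ for $m\ne o$. Apply the above matrices to these arrays. By Lemma 1, we get elements of $K_N^k$ that converge to $T_{N\setminus\{o\}}p$, and this tends to $p$ as $\eta\to0$.

In all cases, Prop. 1 gives $\underline E_N^k\to\underline E_N$. This completes the proof of Thm. 2. ∎

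### 5.4 Special Cases

In many situations, the criterion reduces to a condition on the shapes of the credal sets.

**Corollary 2.** *Suppose that each marginal is flat or has a null state. Then the independent natural extension is continuous at these marginals if and only if it equals their strong product.*

*Proof.* Equality implies continuity by Prop. 1. Conversely, assume continuity. By Cor. 1(a), at most one marginal is not flat. If two marginals were not simplicial, one of them would be flat, and neither would be full. This is excluded by Cor. 1(b). Now apply Thm. 1. ∎

Without null states there is much more continuity. Call a marginal without null states *tame* if it is full, or if both $C$ and $\widehat C$ are simplicial. The tame marginals are exactly the ones that can safely be combined with any partner without null states.

**Theorem 3.** *Consider marginals without null states.*

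(i) *The independent natural extension is continuous at them if each is full or simplicial, and also if all but at most one are tame.*

(ii) *If $\underline P_1$ is not tame, there is a $\underline P_2$ without null states, on some finite set, such that the independent natural extension is discontinuous at $(\underline P_1,\underline P_2)$.*

*Proof.* (i) We check Thm. 2(iii). If $\underline P_n$ is full, the only test model is vacuous, and $p=\sum_yp(\cdot,y)\times\delta_y$ is the required decomposition of $p\in K_N$.

In general, since $\nu_n=0$, the cone of every test model contains $\widehat D$. So it suffices that $K_N\subseteq C_n\times\widehat D$. For simplicial $\underline P_n$, this is Lemma 2.

If instead all marginals other than $\underline P_n$ are tame, their cones $\widehat C_m$ are simplicial and flat. Apply Thm. 1 to $C_n$ and these larger cones. It shows that every $p\in K_N$ is a sum of products of elements of $C_n$ and of the $\widehat C_m$. A product of elements of the $\widehat C_m$ is non-negative and lies in $\operatorname{span}D$, so it lies in $\widehat D$.

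(ii) The marginal $\underline P_1$ is not full. If it is not simplicial, take the square of Example 1 for $\underline P_2$, and use Cor. 1(b).

Otherwise $\widehat C_1$ is not simplicial. Let $\mathscr X_2$ be a copy of $\mathscr X_1$, and choose $b_y\in\mathscr M_1$, $y\in\mathscr X_2$, that span $V_1$. Let $p(x,y):=b_y(x)$, and let $C_2$ be the cone generated by the rows of $p$. Then $p\in C_1\otimes C_2$, and $\underline P_2$ has no null states.

The rows of $p$ satisfy the same linear relations as the evaluations $v\mapsto v(x)$ on $V_1$. So $C_2$ is isomorphic to the dual cone of $\widehat C_1$. It follows that $C_2$ is not simplicial and that $\kappa_2=\kappa_1$. Hence $\widehat C_1$ is the cone of a test model for the second index.

If continuity held, Thm. 2 would give $p=\sum_lr_l\times d_l$ with $r_l\in\widehat C_1$ and non-zero $d_l\in C_2$. Choose one row $p(x_i,\cdot)$ on each extreme ray of $C_2$. These rows satisfy a relation $\sum_i\lambda_ip(x_i,\cdot)=0$, with $\lambda_1\ne0$ say. Therefore $\sum_i\lambda_ir_l(x_i)=0$ for every $l$.

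Take $l$ with $r_l(x_1)>0$. By extremality, $d_l$ lies on the ray of $p(x_1,\cdot)$. It then lies on no other extreme ray, so $r_l(x_i)=0$ for $i\ne1$. This gives $\lambda_1r_l(x_1)=0$, a contradiction. ∎

**Corollary 3.** *Fix the sets $\mathscr X_n$. The independent natural extension is continuous*

(i) *at all marginals without null states if and only if at most one $\mathscr X_n$ has more than three elements;*

(ii) *at all marginals if and only if every $\mathscr X_n$ has at most two elements, or at most one $\mathscr X_n$ has more than one.*

*Proof.* (i) On at most three states, a marginal that is not full has $\dim V\le2$. So every marginal without null states is tame, and Thm. 3(i) applies. On four or more states, choose an event $A$ such that $A$ and its complement each have at least two elements. The assessment $P(A)=1/2$ gives a flat, non-simplicial marginal without null states. Two such marginals cause a discontinuity, by Cor. 1(b).

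(ii) The case of at most one non-constant variable is trivial. On two states, a marginal with a null state is a point mass. Such marginals can be split off as in Case 2 above, and (i) applies to the rest. In all remaining cases, one variable has at least three states and another has at least two. We can then give both a non-flat marginal, the first with a null state, and apply Cor. 1(a). ∎

Full marginals are points of continuity, but restricting attention to them does not give a uniform error bound. Let $f$ be a gamble for which $\underline E_N(f)$ has a discontinuity somewhere. Replace each $\mathscr M_n$ by its mixture, with weight $\theta$, with the set of all mass functions. This makes the marginals full, and does not increase Hausdorff distances. The new credal sets contain the old ones, so Prop. 1 gives $\underline E_N^\theta(f)\to\underline E_N(f)$ as $\theta\to0$. A modulus of continuity for full marginals would therefore hold for all marginals, which is impossible.

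## 6 Continuity and the Strong Product

It is natural to try to repair the discontinuity by choosing another independent product. We now show where that leads.

**Definition 4.** Fix $N$. A *product rule* assigns a many-to-one independent product $\underline F_N$ to every family of coherent marginals $\underline P_n$, $n\in N$, on arbitrary finite sets. It is *continuous* if it is continuous everywhere, in the sense of Def. 2. It *ignores null states* if adding null states to the sets $\mathscr X_n$ gives a joint whose value on any gamble is the original joint's value on the restriction of that gamble.

Both of our products ignore null states, as their cones show.

**Theorem 4.** *The strong product is the point-wise smallest product rule that is continuous and ignores null states. It is the only such rule all of whose values are factorising.*

*Proof.* The strong product has all these properties, by Prop. 1 and the results recalled in Sec. 2. Consider any continuous rule that ignores null states. By continuity, it suffices to compare it with the strong product when each $\mathscr M_n$ is a polytope, with vertices $b_{n,i}$ say.

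Add one new state $z_{n,i}$ for each vertex. For $0<\theta<1$, let $\mathscr M_n^\theta$ be the convex hull of the mass functions
$$(1-\theta)b_{n,i}+\theta\delta_{z_{n,i}} .$$
The coefficients of any linear combination of these can be read off at the new states. So $\mathscr M_n^\theta$ is simplicial and flat, and Thm. 1 gives
$$\underline F_N^\theta\ge\underline E_N^\theta=\underline S_N^\theta .$$
As $\theta\to0$, the marginals converge to the original ones with null states added. Both assumptions on the rule now yield $\underline F_N\ge\underline S_N$.

Suppose in addition that $\underline F_N^\theta$ is factorising. Repeated use of [5, Def. 2], with $g$ non-positive, shows that its upper prevision is multiplicative on products of non-negative gambles on distinct variables. So each joint state $(z_{n,i_n})_{n\in N}$ has upper probability $\theta^{|N|}$.

The credal set of $\underline F_N^\theta$ lies within that of $\underline S_N^\theta$. In the latter set, only the product of the vertices with indices $i_n$ attains this probability. Hence the credal set of $\underline F_N^\theta$ contains every product of vertices, and $\underline F_N^\theta=\underline S_N^\theta$. Letting $\theta\to0$ gives $\underline F_N=\underline S_N$. ∎

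## 7 Conclusions

For finite-valued variables, the independent natural extension does not share the continuity of the strong product. We have located its discontinuities exactly. They occur where unused dimensions of one marginal, or its null states, can be played against the assessments on the other variables. The jumps always go towards greater precision, they never go beyond the strong product, and they can be almost as large as the probability scale allows.

There is no discontinuity when all variables are binary, or when all credal sets are full-dimensional. Precise constraints and impossible values call for more care. If every variable has an impossible value, the independent natural extension is continuous only where it already equals the strong product, and Thm. 1 says exactly when that happens.

The results also add to the link between epistemic and strong independence built in [5]. Asking for the least-committal independent product gives the independent natural extension. Asking for the least-committal rule that is also continuous and ignores null states gives the strong product, without any assumption that precise probabilities underlie the model.
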